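\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\Lv{\mathcal{L}}
\def\Ba{\mathcal{B}}

\title{Eigenvectors of Similarity Graphs Measure the Distance\\ to a Level Set Component}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral clustering recovers the components of a density level set once the low density points have been deleted, because deletion opens a margin between the components. We ask what replaces this margin when nothing is deleted. For the Gaussian affinity matrix and its regularised Laplacians, with a vanishing scaling parameter $\sigma$, we determine the exponential order of each entry of each eigenvector whose eigenvalue corresponds to a regular level of the density. The eigenvector selects one component of the level set, and its $i$-th entry has modulus $\exp(-(\rho_i+o(1))/\sigma)$, where $\rho_i$ is an explicit density weighted distance from the $i$-th point to that component. In particular, one eigenvector identifies every sample point of the component, and also the weighted margin to every other component. The main work is the lower bound. It is false for the population operator, and holds because of the randomness of the sample. Along the way we show that these eigenvalues are separated by polynomial gaps.
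\end{abstract}

\section{Introduction}

Following \citet{hartigan}, the clusters of a density $p$ on $\R^d$ at level $\lambda$ are the connected components of
\[
\Lv(\lambda)=\{x\in\R^d \mid p(x)\ge\lambda\}.
\]
\citet{hofmeyr} estimates them in two steps. Points whose degree in a similarity graph is too small are deleted, and spectral clustering is applied to the rest. The first step creates an empty margin between the clusters. The second succeeds because the influence of one cluster on the eigenvector entries of another is bounded in terms of the kernel evaluated at this margin.

Suppose that the first step is left out. Then no level has been chosen, and there is no margin, since the clusters are joined by many low density points. It is natural to ask how large the entries of the eigenvectors are now, and whether they still reflect level sets and margins.

We answer this question for the Gaussian kernel with scaling parameter $\sigma\to0$. Scale the affinity matrix of a sample $X_1,\dots,X_n$ so that its row sums estimate $p$, and let $u$ be a unit eigenvector whose eigenvalue $\lambda$ lies in a fixed interval of regular values of $p$. We show that there is a component $\ell$ of $\Lv(\lambda)$ such that
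\begin{equation}\label{eq:intro}
-\sigma\log|u_i| \;=\; \inf_{\gamma:\,X_i\to\ell}\ \int_\gamma 2\sqrt{\log_+(\lambda/p)}\;+\;o(1),
\end{equation}
where the infimum is over paths and the integral is with respect to arc length. Almost surely, this holds simultaneously for all such eigenvectors and all sample points in a given bounded set. A similar formula holds for regularised normalised Laplacians. Thus the eigenvalue is the level, the entries which are not exponentially small mark out a cluster, and the remaining entries measure a weighted margin around it.

That the entries are at most this large is to be expected from semiclassical analysis. That they are at least this large is more surprising. These eigenvectors oscillate on the scale $\sigma$, so their entries involve a great deal of cancellation. Indeed, eigenfunctions of the population operator can be exponentially small on almost all of the level set, even when $p$ is Gaussian (Remark~\ref{rem:pop}).

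The proof of the lower bound has two parts. First, each entry of an eigenvector is stable in \emph{relative} terms under movements of the sample points. It follows that the resolvent is tiny between any two points at which the eigenvector has very different sizes. Second, a dimension count shows that inside the level set the resolvent links each point to a large set of others. There is therefore no room for many different sizes.

Section~\ref{sec:related} reviews related work and Section~\ref{sec:graphs} defines the matrices. Section~\ref{sec:main} contains the results. We bound the resolvent in Section~\ref{sec:res}, study the eigenvectors inside and outside the level set in Sections~\ref{sec:in} and~\ref{sec:out}, and prove the main result, Theorem~\ref{thm:main}, in Section~\ref{sec:final}. Section~\ref{sec:disc} discusses its limitations.

\section{Relation to Existing Work}\label{sec:related}

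Spectral estimation of level set components from a truncated sample is due to \citet{pelletier} for a fixed bandwidth, and to \citet{hofmeyr} for a vanishing one. Both fix the level in advance. \citet{hashemian} relates the cluster tree to single linkage on diffusion distances, under a metastability condition.

The work closest to ours is that of \citet{shi}. They bound the tails of eigenfunctions of the population kernel operator from above, and show that for well separated mixtures each leading eigenfunction belongs approximately to one mixture component. Their algorithm keeps the eigenvectors with no sign change, and the earlier method of \citet{perona} thresholds the top eigenvector. Our result concerns the oscillating eigenvectors, needs no separation, and gives matching upper and lower bounds. It cannot be obtained by comparing sample with population eigenvectors, as in \citet{luxburg} or \citet{dunson}, since its population version is false.

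The distance in \eqref{eq:intro} is an Agmon distance, and our upper bound adapts the method of \citet{agmon} and \citet{helffer}. Matching lower bounds are classical for ground states, where positivity permits a sum over paths \citep{carmona}. We borrow that idea in Lemma~\ref{lem:path}, applying it to the resolvent instead of the eigenvector.

Polynomial eigenvalue gaps and lower bounds on eigenvector entries are known for random matrices with independent entries \citep{nguyen,lopatto}. \citet{dietlein} obtain level spacing estimates for continuum random Schr\"odinger operators by showing that a cluster of eigenvalues cannot persist under all local perturbations, and our gap argument shares this principle. \citet{schlag} use concentration near a curved surface in frequency space to bound localisation lengths from below at weak disorder. We know of no earlier result giving polynomial gaps in the bulk, or the exponential order of the eigenvector entries, for kernel matrices of random points.

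\section{Affinity Matrices and Regularised Laplacians}\label{sec:graphs}

Let $X_1,X_2,\dots$ be i.i.d.\ with density $p$ on $\R^d$, $d\ge2$. We work with the rescaled points $x_i=X_i/\sigma$, $i\le n$, and set
\[
N=n\sigma^d,\qquad g(x)=\pi^{-d/2}e^{-\|x\|^2},\qquad W_{ij}=g(x_i-x_j)/N .
\]
The degree matrix $D$ is diagonal, and $D_{ii}=\sum_jW_{ij}$ is the kernel density estimate at $X_i$. Fix $a\ge0$ and put
\[
\Delta=I+aD,\qquad M=\Delta^{-1/2}W\Delta^{-1/2}.
\]
For $a=0$ this is the affinity matrix. For $a=1/\tau$, the matrix
\[
I-aM=I-(D+\tau I)^{-1/2}W(D+\tau I)^{-1/2}
\]
is the regularised normalised Laplacian \citep{chaudhuri,qin}, which has the same eigenvectors as $M$.

The \emph{level} of an eigenvalue $\mu$ of $M$ is $\lambda=\mu/(1-a\mu)$. The two symbols are always related in this way, so that
\begin{equation}\label{eq:level}
\mu(1+at)-t=\frac{\lambda-t}{1+a\lambda}\qquad\text{for all }t.
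\end{equation}
Define
\[
\kappa_\lambda(x)=2\sqrt{\log_+\frac{\mu(1+ap(x))}{p(x)}},\qquad
\rho_\lambda(x,y)=\inf_{\gamma:\,x\to y}\int_\gamma\kappa_\lambda ,
\]
and extend $\rho_\lambda$ to sets by taking infima. By \eqref{eq:level}, $\kappa_\lambda$ vanishes exactly on $\Lv(\lambda)$. For two components $\ell,\ell'$ of $\Lv(\lambda)$ we call $\rho_\lambda(\ell,\ell')$ their \emph{weighted margin}.

\section{Connecting Eigenvector Entries to Level Sets and Margins}\label{sec:main}

\subsubsection*{Notation and Terminology}

We write $\Ba_r(x)$ for a Euclidean ball, $d(\cdot,\cdot)$ for Euclidean distance, $e_j$ for a coordinate vector, and $\bar p(x)=p(\sigma x)$. The constants $c,C>0$ may change from line to line. They never depend on $n$, the sample or the eigenvector, and $n$ is always large. A point $x$ is \emph{central} if $\sigma x$ lies in a fixed large ball. We may enlarge this ball finitely many times, and the constants depend on it. We use the scales
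\[
s=\sigma^{1/4},\qquad R=\sigma^{-1/(10d)},\qquad \eta=R^{-1/(4d^2)},\qquad \Lambda=(\log n)^2 .
\]
A quantity is \emph{negligible} if it is $O(n^Ce^{-\Lambda})$.

For a vector $y$ define the function $Ty(x)=N^{-1}\sum_ig(x-x_i)y_i$, so that $Ty(x_i)=(Wy)_i$. For a function $F$, $TF$ means $T$ applied to $(F(x_i))_{i\le n}$. Products and inequalities between vectors are entrywise. Given $\mu$, put
\[
B=W-\mu\Delta,\qquad q=\mu(1+aT1),\qquad q_i=q(x_i)=\mu\Delta_{ii}.
\]

\subsubsection*{Assumptions on the scaling parameter}

\begin{description}
\item[AS:] $\sigma=\sigma_n$ is deterministic, $\sigma\ge n^{-\beta}$ for some $\beta<2/(3d)$, and $\sigma(\log n)^\nu\to0$ for every $\nu$.
\end{description}
Thus every power of $\Lambda$ is eventually smaller than every positive power of $1/\sigma$. The usual density estimation rate $\sigma=n^{-1/(d+4)}$ is allowed for $d\le7$.

\subsubsection*{Assumptions on the density and the levels}

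\begin{description}
\item[A1:] $p$ is positive and $C^2$, with bounded gradient and finite mean.
\item[A2:] $J\subset(0,\max p)$ is a compact interval containing no critical value of $p$.
\end{description}
Every finite Gaussian mixture satisfies A1. Under A1 the density vanishes at infinity, so $\Lv(\lambda)$ is compact for $\lambda>0$ and A2 remains true for a slightly larger interval. For levels in that interval, the sets $\Lv(\lambda)$ are $C^2$ domains carried onto one another by the flow of $\nabla p/\|\nabla p\|^2$. Hence the following hold uniformly for $\lambda$ near $J$.
\begin{description}
\item[G1:] $\Lv(\lambda)$ has at most $C$ components, at mutual distances at least $c$. Any two points of a component are joined within it by a path of length at most $C$.
\item[G2:] For $0\le t\le c$, each component of $\Lv(\lambda-t)$ contains exactly one component of $\Lv(\lambda)$, and lies within distance $Ct$ of it.
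\end{description}
We use G2 to identify components at nearby levels. Finally, fix any closed ball $\Omega\supset\Lv(\frac12\min J)$, and a constant $H$ with $\rho_\lambda\le H-2$ on $\Omega\times\Omega$ for all $\lambda\in J$. Put $\varepsilon=e^{-H/\sigma}$, and note that $\varepsilon\ge e^{-n}$.

\subsection{Preliminary Bounds}

\begin{lemma}\label{lem:sample}
With probability one, for all large $n$, we have $\max_{i\le n}\|X_i\|\le n$ and the following.
\begin{enumerate}
\item Each cube of the grid of side $s$ contains $Ns^d(\bar p(x)+O(s))$ of the $x_i$, where $x$ is any point of the cube.
\item Each ball of radius $\sqrt\sigma/\log n$ about a central point contains at least two of the $x_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
A finite mean gives $\|X_n\|/n\to0$ almost surely. Since $d\ge2$, we have $Ns^{d+2}\ge N\sigma^{d/2}\ge n^{1-3d\beta/2}$. Bernstein's inequality and the Borel--Cantelli lemma now give the first claim for the polynomially many cubes meeting $\Ba_{n/\sigma}(0)$. Applied to a polynomial net of balls of half the radius, they give the second. The remaining cubes are empty. On them the Lipschitz property gives $\bar p^{\,d+1}\le C\,\mathbb P(\|X_1\|>n-C)\le C/n$, so $\bar p=O(\sigma)$.
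\end{proof}

We work on this event from now on. Summing over cubes gives $N^{-1}\sum_ie^{-\|x-x_i\|^2/2}\le C$ for all $x$. Hence $1\le\Delta_{ii}\le C$, and $Ty$ extends to an entire function with
\begin{equation}\label{eq:growth}
|Ty(x+\mathrm i\xi)|+\|\nabla Ty(x+\mathrm i\xi)\|\le C\|y\|_\infty(1+\|\xi\|)e^{\|\xi\|^2}.
\end{equation}
It also gives
\begin{equation}\label{eq:quad}
TF(x)=\bar p(x)\,(g*F)(x)+O(s)\qquad\text{whenever }\ |F|+\|\nabla F\|\le Ce^{C\|\cdot-x\|}.
\end{equation}
In particular $q=\mu(1+a\bar p)+O(s)$. The next result is a maximum principle outside the level set.

\begin{lemma}\label{lem:max}
Let $\lambda\in J$, $\sigma^{1/5}\le t\le\lambda/2$ and $S=\{\bar p\ge\lambda-t\}$. If $y\in\R^n$ satisfies $y\le1$ and $By\ge-\delta$, where $\delta\ge0$, then
\[
y_i\le e^{-ct\,d(x_i,S)}+C\delta/t\qquad\text{for all }i.
\]
The same bound holds for $|y_i|$ if $y\in\mathbb C^n$, $\|y\|_\infty\le1$ and $\|By\|_\infty\le\delta$.
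\end{lemma}

\begin{proof}
For $x_i\notin S$, \eqref{eq:level} and \eqref{eq:quad} give $q_i-D_{ii}\ge c't$. Put $\psi_i=e^{-ct\,d(x_i,S)}$. For such $i$ and small $c$,
\[
(W\psi)_i\le\psi_i\sum_jW_{ij}e^{ct\|x_i-x_j\|}\le\psi_i(D_{ii}+Cct)\le q_i\psi_i .
\]
If $m=\max_i(y_i-\psi_i)$ is positive, it is attained at some $x_i\notin S$. There $q_i(\psi_i+m)\le(Wy)_i+\delta\le q_i\psi_i+D_{ii}m+\delta$, so $m\le C\delta/t$. The last claim follows from $B|y|\ge-|By|$.
\end{proof}

We also need two elementary facts about entire functions. A value which is not too small persists on a nearby ball, and a few linear conditions force smallness on a unit cube.

\begin{lemma}\label{lem:entire}
Let $F$ be entire on $\mathbb C^d$ with $|F(x+\mathrm i\xi)|\le e^{4\|\xi\|^2}$, and let $h\ge1$.
\begin{enumerate}
\item If $x_0\in\R^d$ and $|F(x_0)|\ge e^{-h}$, then $|F|\ge|F(x_0)|/2$ on a real ball of radius $1/(40\sqrt h)$ whose centre is within $\sqrt h$ of $x_0$.
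\item For each real unit cube there are at most $Ch^d$ linear functionals whose vanishing at $F$ implies $|F|\le e^{-h}$ on the cube.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $x_0=0$ and let $F_1(z)=F(z)\exp(-\sum_kz_k^2)$. Let $m\ge|F(0)|$ be the maximum of $|F_1|$ on $\R^d$. It is attained within $\sqrt h$ of $0$. For real $x$ and a real unit vector $v$, the function $\zeta\mapsto F_1(x+\zeta v)$ is bounded by $m$ on $\R$, and by $e^{5h}\le me^{6h}$ on the strip $|\mathrm{Im}\,\zeta|\le\sqrt h$. The three lines theorem bounds it by $m\exp(6\sqrt h\,|\mathrm{Im}\,\zeta|)$ on this strip. Cauchy's estimate then gives $\|\nabla F_1\|\le6e\sqrt h\,m$ on $\R^d$, in the sense of directional derivatives. Since $|F|\ge|F_1|$ there, the first claim follows.

For the second, $F$ is bounded by a constant on the complex ball of radius $e\sqrt d/2$ about the centre of the cube. If its Taylor coefficients there vanish up to order $h+C$, the Schwarz lemma on complex lines gives $|F|\le e^{-h}$ on the cube.
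\end{proof}

\subsection{Eigenvalue Gaps and Resolvent Bounds}\label{sec:res}

Write $\partial_m$ for the gradient with respect to the point $x_m$, and let $\partial_mB=\partial_mW-\mu\,\partial_m\Delta$, with $\mu$ held fixed. We first show that if no movement of a sample point couples two approximate solutions of $By=0$, then their product is small everywhere. Transposes below involve no complex conjugation.

\begin{lemma}\label{lem:prod}
Let $\lambda\in J$, $\delta\ge\varepsilon$ and $j\le n$. Let $y,z\in\mathbb C^n$ have entries of modulus at most one. Suppose that $\|By\|_\infty\le\delta$, $|y_j(Bz)_j|\le\delta$, and
\[
|(Bz)_m|\le\delta,\qquad \|y^\top(\partial_mB)z\|\le\delta\qquad\text{for all }m\ne j .
\]
Then $\|yz\|_\infty\le C\delta/\sigma$.
\end{lemma}

\begin{proof}
Since $g$ is even and $\nabla g(0)=0$, differentiation gives
\[
y^\top(\partial_mB)z=\big(y_m\nabla Tz+z_m\nabla Ty-y_mz_m\nabla q-a\mu\nabla T(yz)\big)(x_m).
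\]
Define $E=(Ty)(Tz)/q-a\mu T(yz)$. We have $Ty(x_m)=q_my_m+(By)_m$, and likewise for $z$. So for $m\ne j$ the expression above equals $\nabla E(x_m)+O(\delta)$, and hence $\nabla E(x_m)=O(\delta)$.

Each component of $q^2\nabla E$ is entire, and by \eqref{eq:growth} is bounded by $Ce^{4\|\xi\|^2}$. Suppose one of them exceeded a large multiple of $\delta$ at a central point. By Lemma~\ref{lem:entire}(1) with $h=H/\sigma$, it would exceed half that value on a ball of radius $c\sqrt\sigma$ about a central point. By Lemma~\ref{lem:sample}(2) this ball contains some $x_m$ with $m\ne j$, which is impossible. Thus $\nabla E=O(\delta)$ at all central points.

By Lemma~\ref{lem:max} with $t=\lambda/2$, we have $|y_i|\le C\delta$ whenever $X_i$ is outside a sufficiently large fixed ball. Therefore $E(x)=O(\delta)$ when $\sigma x$ is outside the concentric ball of twice the radius. Integrating the gradient gives $E=O(\delta/\sigma)$ everywhere.

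Finally, the hypotheses give $E(x_m)=q_my_mz_m-a\mu(W(yz))_m+O(\delta)$ for all $m$, including $m=j$. Choose $m$ to maximise $|y_mz_m|$ and use $q_m-a\mu D_{mm}=\mu$.
\end{proof}

The next lemma is the only use of randomness beyond Lemma~\ref{lem:sample}. It rests on the familiar principle that a function which takes each value only a few times rarely has a large logarithmic derivative. To count values, we approximate the matrices by polynomials.

The rescaled sample lies in the cube $\Gamma=[-n^2,n^2]^{nd}$. Replace $e^{-t}$ by its Taylor polynomial of degree $n^5$ in the definitions of $W$ and $\Delta$, and call the results $\tilde W$ and $\tilde\Delta$. Then add to $\tilde W$ an arbitrarily small constant diagonal matrix, chosen so that the problem $\tilde Wv=\tilde\mu\tilde\Delta v$ has simple eigenvalues at one point of $\Gamma$. This is possible because the discriminant is a non-zero polynomial in the added diagonal. The entries of $\tilde W$ and $\tilde\Delta$ are polynomials of degree at most $2n^5$. On $\Gamma$ they and their first derivatives are within $e^{-n}$ of those of $W$ and $\Delta$. We normalise eigenvectors by $v^\top\tilde\Delta v=1$.

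\begin{lemma}\label{lem:stable}
With probability one, for all large $n$, the eigenvalues of $\tilde Wv=\tilde\mu\tilde\Delta v$ are simple, and for all eigenvectors $v$, all pairs of eigenvalues $\tilde\mu,\tilde\mu'$, and all $j,m$,
\[
\|\partial_mv_j\|\le n^C(|v_j|+e^{-n}),\qquad
\|\partial_m(\tilde\mu-\tilde\mu')\|\le n^C(|\tilde\mu-\tilde\mu'|+e^{-n}).
\]
\end{lemma}

\begin{proof}
Let one of the $nd$ coordinates, $t$, vary in $[-n^2,n^2]$. For almost every value of the others, the discriminant is a non-zero polynomial in $t$. Away from its finitely many zeros, the ordered eigenvalues are simple and analytic in $t$, and so locally are the eigenvectors. Let $Y(t)\in[0,4n]$ be one of the at most $2n^2$ functions $|v_j|$ or $|\tilde\mu-\tilde\mu'|$.

Let $\chi(z)=\det(z\tilde\Delta-\tilde W)$, and let $\chi_j$ be the same determinant with row and column $j$ removed. Cramer's rule gives $v_j^2=\chi_j(\tilde\mu)/\chi'(\tilde\mu)$. So $Y(t)=r$ forces the vanishing of the resultant of $\chi$ with $\chi_j-r^2\chi'$ in the first case, and with $\chi(\cdot+r)$ in the second. Each resultant is a polynomial in $(t,r)$ of degree at most $4n^7$ in $t$. It is not identically zero, since at a value of $t$ with simple spectrum it vanishes for only finitely many $r$. Hence, for all but finitely many $r$, the equation $Y(t)=r$ has at most $4n^7$ solutions. Changing variables,
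\[
\int_{-n^2}^{n^2}\frac{|Y'(t)|}{Y(t)+e^{-n}}\,dt\le4n^7\int_0^{4n}\frac{dr}{r+e^{-n}}\le8n^8 .
\]
The point to which $t$ belongs has bounded density and is independent of the others. Integrating over its other $d-1$ coordinates shows that $|Y'|/(Y+e^{-n})$, restricted to the event that the sample is in $\Gamma$, has expectation at most $Cn^{2d+6}$. By Markov's inequality, the probability that the sample is in $\Gamma$ and this ratio exceeds $n^{2d+12}$, for some $Y$ and some coordinate, is $O(n^{-3})$. The Borel--Cantelli lemma completes the proof.
\end{proof}

All remaining arguments are deterministic on the events of Lemmas~\ref{lem:sample} and~\ref{lem:stable}. Let $u$ be a unit eigenvector of $M$ whose eigenvalue $\mu$ has level $\lambda\in J$. With $^+$ denoting the pseudo-inverse, define
\[
w=\Delta^{-1/2}u,\qquad f_i=-\log\max\{|w_i|,\varepsilon\}\ge0,\qquad
G=\Delta^{-1/2}(M-\mu I)^+\Delta^{-1/2}.
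\]
Then $Bw=0$ and $|w_i|\le|u_i|\le C|w_i|$. If $\mu$ is simple, then
\begin{equation}\label{eq:BG}
BG=I-\Delta ww^\top,\qquad GB=I-ww^\top\Delta,\qquad G\Delta w=0 .
\end{equation}

\begin{proposition}\label{prop:res}
There is a constant $b$ such that $\mu$ is simple and at distance more than $n^{-b}$ from the other eigenvalues of $M$. Moreover
\begin{equation}\label{eq:key}
|G_{ij}|\le n^Ce^{-|f_i-f_j|}\qquad\text{for all }i,j .
\end{equation}
\end{proposition}

\begin{proof}
Differentiating $\tilde Wv=\tilde\mu\tilde\Delta v$ in any coordinate gives
\begin{equation}\label{eq:pert}
(\tilde W-\tilde\mu\tilde\Delta)\,\partial v=-(\partial\tilde W-\tilde\mu\,\partial\tilde\Delta)v+(\partial\tilde\mu)\tilde\Delta v .
\end{equation}
Suppose that $M$ has a second eigenvalue, counted with multiplicity, within $n^{-b}$ of $\mu$. Then the polynomial problem has two eigenvalues $\tilde\mu,\tilde\mu'$ within $2n^{-b}$ of $\mu$, with $\tilde\Delta$-orthonormal eigenvectors $v,v'$. Multiply \eqref{eq:pert} and its analogue for $v'$ by $v^\top$ and $v'^\top$. Up to errors $O(n^{C-b})$, we obtain
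\[
v^\top(\partial B)v-v'^\top(\partial B)v'=\partial(\tilde\mu-\tilde\mu'),\qquad
v'^\top(\partial B)v=(\tilde\mu-\tilde\mu')\,v'^\top\tilde\Delta\,\partial v .
\]
Both right hand sides are $O(n^{C-b})$ by Lemma~\ref{lem:stable}, and $C$ does not depend on $b$. So $y=z=(v+\mathrm iv')/4$ satisfies the hypotheses of Lemma~\ref{lem:prod} with $\delta=n^{C-b}$. This gives $c/n\le\|y\|_\infty^2\le Cn^{C-b}/\sigma$, which is false for large $b$. The gap follows, and with it $\|G\|\le n^b$.

Because of the gap, the polynomial problem has an eigenvector $v$ and a matrix $\tilde G$, defined as $G$ is, within $n^Ce^{-n}$ of $w$ and $G$. Multiply \eqref{eq:pert} by $e_j^\top\tilde G$ and use the analogue of \eqref{eq:BG}. This gives
\[
e_j^\top\tilde G(\partial\tilde W-\tilde\mu\,\partial\tilde\Delta)v=-\partial v_j+v_j\,v^\top\tilde\Delta\,\partial v .
\]
By Lemma~\ref{lem:stable} it follows that $\|w^\top(\partial_mB)Ge_j\|\le n^Ce^{-f_j}$ for all $m$. By \eqref{eq:BG}, the other hypotheses of Lemma~\ref{lem:prod} hold for $y=w$, $z=n^{-b}Ge_j$ and $\delta=n^Ce^{-f_j}$. Thus $|w_iG_{ij}|\le n^Ce^{-f_j}$.

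If $f_i<f_j$ then $|w_i|=e^{-f_i}$, and this is \eqref{eq:key}. The case $f_i>f_j$ follows from the symmetry of $G$, and the case $f_i=f_j$ from $\|G\|\le n^b$.
\end{proof}

Inequality \eqref{eq:key} turns lower bounds on the resolvent into upper bounds on the variation of $f$. The next two subsections supply such lower bounds.

\subsection{Eigenvector Bounds Inside the Level Set}\label{sec:in}

Let $G_j=T(Ge_j)$. A \emph{patch} is a ball of radius $1/\Lambda$ about a central point, and its \emph{values} are the numbers $f_i$ for the $x_i$ which it contains. By Lemma~\ref{lem:sample}(2), every patch has a sample point within $1/(4\Lambda)$ of its centre. So two patches with no common value have centres at least $1/(2\Lambda)$ apart.

\begin{lemma}\label{lem:local}
\begin{enumerate}
\item If $x$ is central and $|G_j(x)|\ge e^{-\Lambda}$, then some patch centred within $\Lambda$ of $x$ has all its values within $2\Lambda$ of $f_j$.
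\item If $x_i$ and $x_j$ are central, then $|f_i-f_j|\le C\Lambda^{2d+2}(1+\|x_i-x_j\|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:BG},
\begin{equation}\label{eq:Gj}
G_j(x_i)=q_iG_{ij}+\mathbf 1_{[i=j]}-\Delta_{ii}w_iw_j ,
\end{equation}
so \eqref{eq:key} gives $|G_j(x_i)|\le n^Ce^{-|f_i-f_j|}$. Lemma~\ref{lem:entire}(1), applied to $n^{-C}G_j$ with $h=2\Lambda$, provides a patch on which $|G_j|\ge e^{-\Lambda}/2$. This proves the first claim.

For the second, it suffices by Lemma~\ref{lem:sample}(2) to treat $\|x_i-x_j\|\le1$. Let $U$ index the sample points in $\Ba_\Lambda(x_i)$. We show that the set $\{f_k\mid k\in U\}$ is covered by few short intervals, and then that it has no long gap between $f_i$ and $f_j$.

Take $k\in U$ with $f_k\ge\Lambda$, and suppose that $|G_k|<e^{-\Lambda}$ on $\Ba_\Lambda(x_k)$. By \eqref{eq:Gj}, $G_{mk}+\mathbf 1_{[m=k]}/q_k$ is negligible for all $x_m$ in this ball. Hence $G_k(x_k)=\sum_mW_{km}G_{mk}$ equals $-W_{kk}/q_k$ up to a negligible error. This is a contradiction, since $W_{kk}\ge c/n$. So each such $k$ has a patch centred in $\Ba_{3\Lambda}(x_i)$ with values within $2\Lambda$ of $f_k$. By the separation of patches, at most $C\Lambda^{2d}$ of these $f_k$ can be pairwise more than $4\Lambda$ apart. Thus $\{f_k\mid k\in U\}$ is covered by $C\Lambda^{2d}$ intervals of length $8\Lambda$.

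Now suppose that $|f_i-f_j|>\Lambda^{2d+2}$. Then some interval $(t,t+\Lambda)$ between $f_i$ and $f_j$ contains no $f_k$ with $k\in U$. Let $\Pi$ be diagonal with $\Pi_{kk}=\mathbf 1_{[f_k\le t]}$. By \eqref{eq:BG},
\[
B(G\Pi-\Pi G)B=\Pi B-B\Pi-\Delta w(B\Pi w)^\top+(B\Pi w)w^\top\Delta .
\]
Consider the $(i,j)$ entry. Rows $i$ and $j$ of $B$ are negligible outside $U$, so the left side is negligible by \eqref{eq:key}. Entries $i$ and $j$ of $B\Pi w=-B(I-\Pi)w$ are also negligible, because $(I-\Pi)w$ has modulus at most $e^{-\Lambda}$ on $U$. But $|(\Pi B-B\Pi)_{ij}|=W_{ij}\ge c/n$, a contradiction.
\end{proof}

This Lipschitz bound allows $f$ to change by more than $1/\sigma$ across a component. To improve it we use the fact that, where $p>\lambda$, the equation $By=0$ has approximate plane wave solutions. The field generated by many sources then cannot be confined by a few linear conditions, so it must reach many new patches. We call a set of points \emph{$r$-separated} if its pairwise distances are at least $r$.

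\begin{lemma}\label{lem:spread}
Fix an integer $k\ge1$ and let $\bar p(x_0)\ge\lambda+\eta$. Let $U\ne\emptyset$ index a $1$-separated set of sample points in $\Ba_{kR}(x_0)$, with $f_j\ge\Lambda$ for all $j\in U$. Then $\Ba_{(k+1)R}(x_0)$ contains at least
\[
R^{1-1/(8d)}\,|U|^{1-1/d}
\]
patches with $2$-separated centres, each of which has all its values within $2\Lambda$ of $f_j$ for some $j\in U$.
\end{lemma}

\begin{proof}
Call a cube of the unit grid \emph{active} if $|G_j|\ge e^{-\Lambda}$ somewhere on it, for some $j\in U$. Fix $r\in[kR+10\Lambda,(k+1)R-10\Lambda]$, and let $m_r$ be the number of active cubes meeting the shell
\[
\Sigma=\{x \mid r-2\Lambda\le\|x-x_0\|\le r+2\Lambda\}.
\]
We bound $m_r$ from below in three steps.

\emph{Step 1: confining the field.} For $\gamma\in\R^U$ put
\[
v=-N\sum_{j\in U}q_j\gamma_jG_j,\qquad \phi=\sum_{j\in U}\gamma_j\,g(\cdot-x_j).
\]
By Lemma~\ref{lem:entire}(2) there is a subspace $V\subset\R^U$, of codimension at most $C\Lambda^dm_r$, such that $v$ is negligible on $\Sigma$ for all unit $\gamma\in V$. Take such a $\gamma$. By separation, $\|\phi\|_{C^1}+\|\phi\|_2\le C$. Dividing \eqref{eq:Gj} by $q_i$, applying $T$, and using $|w_j|\le e^{-\Lambda}$, we get
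\begin{equation}\label{eq:v}
v=T(v/q)+\phi
\end{equation}
up to an error which is negligible in $C^1(\R^d)$.

Let $F$ be $v/q$ multiplied by a smooth radial cutoff which equals $1$ on $\Ba_r(x_0)$, vanishes outside $\Ba_{r+1}(x_0)$ and has bounded gradient. Then $qF-TF-\phi$ is negligible on all of $\R^d$. Inside $\Ba_{r-\Lambda}(x_0)$ this follows from \eqref{eq:v} and the decay of $g$. Outside that ball, each of the three terms is negligible. Differentiating \eqref{eq:v} on $\Ba_{r+1}(x_0)$ also gives $\|F\|_{C^1}\le C(1+\|F\|_\infty)$.

\emph{Step 2: a confined field has sources nearly orthogonal to plane waves.} Let $p_0=\bar p(x_0)$, $q_0=\mu(1+ap_0)$ and
\[
\zeta=q_0F-p_0\,g*F-\phi .
\]
By \eqref{eq:quad} and $\sigma R\le s$, we have $|\zeta|\le Cs(1+\|F\|_\infty)$ on $\Ba_{(k+2)R}(x_0)$. Outside this ball $F$ vanishes, and $g*F$ and $\phi$ are Gaussian tails from distance at least $R$. Hence
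\begin{equation}\label{eq:zeta}
\|\zeta\|_1+\|\zeta\|_2+\|\zeta\|_\infty\le CsR^d(1+\|F\|_\infty).
\end{equation}
Taking Fourier transforms,
\[
\big(q_0-p_0e^{-\|\xi\|^2/4}\big)\hat F=\hat\phi+\hat\zeta .
\]
Since $d\ge2$, the set where the multiplier has modulus at most $t\le q_0/2$ has volume at most $Ct$. Since $F$ is supported in a ball of radius $CR$, we have $|\hat F|^2\le CR^d\|F\|_2^2$. For $t=cR^{-d}$, this set therefore carries at most half of $\|\hat F\|_2^2$, and so $\|F\|_2\le CR^d\|\phi+\zeta\|_2$. The definition of $\zeta$ now gives
\[
\|F\|_\infty\le C(\|F\|_2+\|\phi+\zeta\|_\infty)\le CR^d+CsR^{2d}(1+\|F\|_\infty).
\]
As $sR^{2d}=\sigma^{1/20}\to0$, we conclude that $\|F\|_\infty\le CR^d$, and then $\|\zeta\|_1=o(1)$ by \eqref{eq:zeta}.

The multiplier vanishes on the sphere of radius $\omega=2\sqrt{\log(p_0/q_0)}$, and $c\sqrt\eta\le\omega\le C$ by \eqref{eq:level}. On this sphere $\hat\phi=-\hat\zeta$ and $\hat g\ge c$. Therefore
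\begin{equation}\label{eq:silent}
\sup_{\|\xi\|=\omega}\Big|\sum_{j\in U}\gamma_je^{-\mathrm i\xi\cdot x_j}\Big|=o(1)\qquad\text{uniformly over unit }\gamma\in V .
\end{equation}

\emph{Step 3: counting dimensions.} For $j,l\in U$, let $\Phi_{jl}$ be the average of $e^{\mathrm i\xi\cdot(x_j-x_l)}$ over the sphere $\|\xi\|=\omega$. The matrix $\Phi$ is real and positive semi-definite, with trace $|U|$. By \eqref{eq:silent}, at most $C\Lambda^dm_r$ of its eigenvalues exceed $1/2$. These sum to at least $|U|/2$, so the Cauchy--Schwarz inequality gives
\[
|U|^2\le C\Lambda^dm_r\|\Phi\|_F^2 .
\]
The standard decay of the Fourier transform of the sphere gives $|\Phi_{jl}|\le C(1+\omega\|x_j-x_l\|)^{-(d-1)/2}$. By separation, the $i$-th nearest neighbour of $x_j$ among the points indexed by $U$ is at distance at least $ci^{1/d}$. Thus
\[
\|\Phi\|_F^2\le C\omega^{1-d}|U|\sum_{i\le|U|}i^{-(d-1)/d}\le C\omega^{1-d}|U|^{1+1/d},
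\]
and so $m_r\ge c\Lambda^{-d}\eta^{(d-1)/2}|U|^{1-1/d}$.

To finish, sum over $cR/\Lambda$ radii spaced $5\Lambda$ apart, so that no cube meets two shells. From the resulting active cubes select a proportion $c\Lambda^{-d}$ which are $5\Lambda$ apart, and apply Lemma~\ref{lem:local}(1) to each. This gives at least $c\Lambda^{-2d-1}\eta^{(d-1)/2}R\,|U|^{1-1/d}$ patches. Since $\eta^{(d-1)/2}=R^{-(d-1)/(8d^2)}$, the stated bound follows.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $\ell'$ be any component of $\Lv(\lambda)$ and let $C_0$ be a constant. If $X_i$ and $X_j$ are both within $C_0\eta$ of $\ell'$, then $\sigma|f_i-f_j|\le\Lambda^C\eta$.
\end{lemma}

\begin{proof}
Fix an integer $k_0$ with $d(1-1/d)^{k_0}\le1/8$. Let $\bar p(x_0)\ge\lambda+\eta$, and take $x_m\in\Ba_R(x_0)$ with $f_m\ge(2k_0+1)\Lambda$. Starting from $U=\{m\}$, apply Lemma~\ref{lem:spread} for $k=1,\dots,k_0$, each time forming the next set $U$ from one sample point in each patch. We end with at least
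\[
R^{(1-1/(8d))\,d\,(1-(1-1/d)^{k_0})}\ge R^{d-1/4}
\]
patches in $\Ba_{(k_0+1)R}(x_0)$, with $2$-separated centres and all values within $2k_0\Lambda$ of $f_m$.

Starting points whose values differ by more than $4k_0\Lambda$ produce patches with no common value. The ball holds at most $C\Lambda^dR^d$ centres which are $1/(2\Lambda)$-separated. Hence the values of $f$ on $\Ba_R(x_0)$ are covered by $C\Lambda^dR^{1/4}$ intervals of length $C\Lambda$. Any two sample points of $\Ba_{R/2}(x_0)$ are joined by a chain of sample points in $\Ba_R(x_0)$ with steps at most $1$. By Lemma~\ref{lem:local}(2), each step changes $f$ by at most $\Lambda^C$. So $f$ varies by at most $\Lambda^CR^{1/4}\le R^{1/2}$ on $\Ba_{R/2}(x_0)$.

By G2, $X_i$ and $X_j$ are within $C\eta$ of the component of $\Lv(\lambda+\eta)$ contained in $\ell'$. By Lemma~\ref{lem:local}(2), moving to it changes $f$ by at most $\Lambda^C\eta/\sigma$. By G1 we can cross it with $C/(\sigma R)$ overlapping balls of the kind just considered, which changes $f$ by at most $CR^{-1/2}/\sigma\le\eta/\sigma$.
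\end{proof}

\subsection{Eigenvector Bounds Outside the Level Set}\label{sec:out}

Outside the level set, the resolvent can be bounded from below by a sum over paths with positive weights. With \eqref{eq:key} this limits the rate at which $w$ can decay, whatever its signs.

\begin{lemma}\label{lem:path}
Let $x_0$ be central with $\bar p(x_0)\le\lambda-\eta$. For all $x_i,x_j\in\Ba_R(x_0)$,
\[
|f_i-f_j|\le\kappa_\lambda(\sigma x_0)\,\|x_i-x_j\|+C\log n .
\]
\end{lemma}

\begin{proof}
Let $S=\{\bar p\ge\lambda-\eta/2\}$, which is at distance at least $c\eta/\sigma$ from $\Ba_{R^2}(x_0)$. Put $P_{ml}=W_{ml}/q_m$ if $x_m,x_l\notin S$, and $P_{ml}=0$ otherwise. The row sums of $P$ are at most $1-c\eta$. So $z=q_j^{-1}\sum_{k\ge0}P^ke_j$ satisfies $0\le z\le C/\eta$ and $Bz\ge-e_j$. By \eqref{eq:BG}, $B(z+Ge_j)\ge-C|w_j|$. Apply Lemma~\ref{lem:max} with $t=\eta/2$, first to $w$ and then to $n^{-C}(z+Ge_j)$. This gives
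\begin{equation}\label{eq:sub}
-G_{ij}\ge z_i-n^Ce^{-c\eta^2/\sigma}.
\end{equation}

Write $\kappa=\kappa_\lambda(\sigma x_0)\in[c\sqrt\eta,C]$, $r=\|x_i-x_j\|$ and $k=\lfloor2r/\kappa\rfloor+1\le R^2$. Let $p_0=\bar p(x_0)\ge c$ and $q_0=\mu(1+ap_0)$, so that $p_0/q_0=e^{-\kappa^2/4}$. In $(P^k)_{ij}$, keep only the paths whose vertices lie in grid cubes of side $s$ contained in $\Ba_{R^2}(x_0)$. By Lemma~\ref{lem:sample}(1) we may replace each intermediate sum by $Np_0$ times an integral, and each $q_m$ by $q_0$, at the cost of a factor $1-O(sR^2)$ per step. The total factor tends to one, since $sR^4\to0$.

A Gaussian bridge from $x_i$ to $x_j$ with $k\le R^2$ steps stays in $\Ba_{R^2/2}(x_0)$ with probability tending to one. Therefore, with $g^{*k}$ the $k$-fold convolution,
\[
z_i\ge\frac cN\Big(\frac{p_0}{q_0}\Big)^kg^{*k}(x_i-x_j)
=\frac{c}{N(\pi k)^{d/2}}\exp\Big(-\frac{k\kappa^2}4-\frac{r^2}k\Big)\ge n^{-C}e^{-\kappa r}.
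\]
This dominates the error in \eqref{eq:sub}, because $R=o(\eta^2/\sigma)$. Now apply \eqref{eq:key}.
\end{proof}

For the bound in the other direction we must identify the component. Let $i_*$ maximise $|w_i|$, so that $|w_{i_*}|\ge cn^{-1/2}$. By Lemma~\ref{lem:max} with $t=\sigma^{1/5}$, and G2, the point $X_{i_*}$ is within $C\sigma^{1/5}=o(\eta)$ of a unique component $\ell$ of $\Lv(\lambda)$. We call $\ell$ \emph{the component of $u$}.

We will also use the fact that, for small $t>0$,
\begin{equation}\label{eq:cont}
\rho_{\lambda-t}\le\rho_\lambda\le(1+C\sqrt t)\,\rho_{\lambda-t}+C\sqrt t .
\end{equation}
The first inequality is clear. For the second, outside $\Lv(\lambda-\sqrt t)$ we have $\kappa_\lambda^2-\kappa_{\lambda-t}^2\le Ct$ and $\kappa_{\lambda-t}^2\ge c\sqrt t$. By G2, each of the boundedly many components of $\Lv(\lambda-\sqrt t)$ has $\rho_\lambda$-diameter at most $C\sqrt t$. It therefore suffices to reroute a path between its first and last visits to each such component.

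\begin{lemma}\label{lem:upper}
If $\ell$ is the component of $u$, then $-\sigma\log|w_j|\ge\rho_\lambda(X_j,\ell)-C\sqrt\eta$ for all $X_j\in\Omega$.
\end{lemma}

\begin{proof}
Let $\varphi_0$ be the function $x\mapsto\sigma^{-1}\min\{\rho_{\lambda-\eta}(\sigma x,\ell),H\}$, mollified over balls of radius $R$. It is constant when $\sigma x$ is outside a fixed ball, and
\[
\|\nabla\varphi_0\|\le C,\qquad\|\nabla^2\varphi_0\|\le C/R,\qquad
\|\nabla\varphi_0(x)\|^2\le\kappa_{\lambda-\eta}(\sigma x)^2+C\sigma R .
\]
Put $S=\{\bar p\ge\lambda-\eta/2\}$ and $\varphi=\varphi_0+c_1\eta\,d(\cdot,S)$, where $c_1$ is a small constant. For $x_i\notin S$, \eqref{eq:quad} and the identity $\int g(x)e^{v\cdot x}dx=e^{\|v\|^2/4}$ give
\[
\sum_jW_{ij}e^{\varphi(x_i)-\varphi(x_j)}\le p(X_i)\,e^{\kappa_{\lambda-\eta}(X_i)^2/4}+C(R^{-1}+c_1\eta)<q_i .
\]
The last step holds because the first term is at most $\mu(1+ap(X_i))-c\eta$. Since $q_i|w_i|\le\sum_jW_{ij}|w_j|$, an index $m$ maximising $e^{\varphi(x_m)}|w_m|$ must have $x_m\in S$. Let $S_1$ be the component of $S$ containing $x_m$.

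Suppose that $\sigma S_1$ does not contain $\ell$. Put $r=\Lambda/(c_1\eta)$, and define $y_j=w_j/|w_m|$ if $d(x_j,S_1)\le r+\Lambda$, and $y_j=0$ otherwise. The function $\varphi_0$ is constant within distance $r+2\Lambda$ of $S_1$, since $R+r+2\Lambda=o(\eta/\sigma)$. By the choice of $m$ we therefore have three bounds:
\begin{itemize}
\item $\|y\|_\infty=1$;
\item $|w_j/w_m|\le e^{-\Lambda}$ when $r\le d(x_j,S_1)\le r+2\Lambda$;
\item $|w_j/w_m|\le e^{C\|x_j-x_i\|}$ for all $j$, when $d(x_i,S_1)\le r+\Lambda$.
\end{itemize}
As $Bw=0$, the entry $(By)_i$ is a sum of terms $\pm W_{ij}w_j/|w_m|$ with $x_i$ and $x_j$ on opposite sides of the cut. These bounds and the decay of $g$ show that $By$ is negligible. Hence so is $GBy=y-(w^\top\Delta y)w$. But $y_{i_*}=0$ and $|w_{i_*}|\ge cn^{-1/2}$, so $w^\top\Delta y$ is negligible, and then so is $y$. This is a contradiction.

Thus $\sigma S_1\supset\ell$ and $\varphi(x_m)=0$, which gives $|w_j|\le e^{-\varphi_0(x_j)}$ for all $j$. Mollification changes $\sigma\varphi_0$ by at most $C\sigma R$, and \eqref{eq:cont} with $t=\eta$ completes the proof.
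\end{proof}

\subsection{Recovering Components and Margins from Eigenvectors}\label{sec:final}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $a\ge0$, assume AS, A1 and A2, and put $\theta=1/(100d^3)$. Let $\Omega$ be any ball containing $\Lv(\frac12\min J)$. There is a constant $b$ such that, with probability one, the following hold for all large $n$.
\begin{enumerate}
\item Every eigenvalue of $M$ with level $\lambda\in J$ is simple, and at distance more than $n^{-b}$ from the other eigenvalues. If $u$ is its unit eigenvector, then there is a component $\ell$ of $\Lv(\lambda)$ such that
\[
\big|\,\sigma\log|u_j|+\rho_\lambda(X_j,\ell)\,\big|\le\sigma^\theta\qquad\text{for all }X_j\in\Omega .
\]
\item Conversely, for every $\lambda\in J$ and every component $\ell$ of $\Lv(\lambda)$, there is an eigenvector with level within $\sigma^\theta$ of $\lambda$ whose component is the one identified with $\ell$.
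\end{enumerate}
\end{theorem}

\begin{proof}
The gap is given by Proposition~\ref{prop:res}. Let $\ell$ be the component of $u$. Since $\sqrt\eta=\sigma^{1/(80d^3)}=o(\sigma^\theta)$, Lemma~\ref{lem:upper} gives the upper bound on $|u_j|$.

For the lower bound, take a path from $X_j$ to $\ell$ along which $\int\kappa_\lambda\le\rho_\lambda(X_j,\ell)+\eta$. It stays in a fixed ball, because $\kappa_\lambda\ge c$ outside $\Omega$. Follow the path, and whenever it meets a new component of $\Lv(\lambda-\eta)$, jump to its last point in that component. There are boundedly many jumps. By Lemma~\ref{lem:flat}, each changes $\sigma f$, evaluated at the nearest sample points, by at most $\Lambda^C\eta$. The same holds for a final jump to $X_{i_*}$, where $f_{i_*}\le\log n$.

The remaining arcs lie in $\{p\le\lambda-\eta\}$, where $\kappa_\lambda\ge c\sqrt\eta$, so their total Euclidean length is at most $C/\sqrt\eta$. Cut them into at most $C/(\sqrt\eta\,\sigma R)$ pieces of length at most $\sigma R/2$. On each piece $\kappa_\lambda$ varies by at most $C\sqrt{\sigma R}\le1/R$. By Lemma~\ref{lem:path}, the change in $f$ along a piece is at most $\sigma^{-1}\int\kappa_\lambda+C\log n$. Summing,
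\[
\sigma f_j\le\rho_\lambda(X_j,\ell)+\Lambda^C\eta+\frac{C\log n}{\sqrt\eta\,R}\le\rho_\lambda(X_j,\ell)+\sigma^\theta .
\]
In particular $\sigma f_j<H$, so $|u_j|\ge|w_j|=e^{-f_j}$. This proves the first claim.

For the second, let $\sigma x_0$ maximise $p$ on $\ell$, and put $p_0=\bar p(x_0)$. This is a critical value, so $p_0\ge\lambda+c$. Choose $\xi$ with $p_0e^{-\|\xi\|^2/4}=\mu(1+ap_0)$. Let $F(x)=h((x-x_0)/R)\cos(\xi\cdot x)$, where $h$ is a fixed smooth bump function supported in the unit ball. Then $g*F=e^{-\|\xi\|^2/4}F+O(1/R)$.

Let $y=(F(x_i))_{i\le n}$. By \eqref{eq:quad}, $(By)_i=O(1/R)$ on $\Ba_{2R}(x_0)$, and $By$ is negligible elsewhere. Lemma~\ref{lem:sample}(1) gives $\|y\|^2\ge cNR^d$ and $\|By\|^2\le CNR^{d-2}$. So the unit vector $z$ proportional to $\Delta^{1/2}y$ satisfies $\|(M-\mu I)z\|\le C/R$. At least $3/4$ of its squared norm then lies on eigenvectors with eigenvalues within $2C/R=o(\sigma^\theta)$ of $\mu$. One of these has $|u^\top z|\ge1/(2\sqrt n)$, and hence $|u_i|\ge1/(2n)$ for some $x_i\in\Ba_R(x_0)$. Apply the first claim with a slightly larger interval $J$. Since weighted margins are bounded below, the component of $u$ contains $\sigma x_0$.
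\end{proof}

The theorem allows both the clusters and their margins to be read from single eigenvectors. Define
\[
\mathcal C(u)=\{X_i\mid |u_i|\ge\exp(-\sigma^{\theta-1})\}.
\]

\begin{corollary}\label{cor:rec}
Under the conditions of Theorem~\ref{thm:main}, the following hold with probability one for all large $n$.
\begin{enumerate}
\item If $u$ has level in $J$ and component $\ell$, then $\mathcal C(u)$ contains every sample point in $\ell$, and no point at distance more than $C\sigma^{2\theta/3}$ from $\ell$.
\item Fix $\lambda\in J$ and consider the eigenvectors with level within $\sigma^\theta$ of $\lambda$. On these, $\mathcal C(u)\cap\mathcal C(u')\ne\emptyset$ is an equivalence relation with exactly one class for each component of $\Lv(\lambda)$. If $u$ and $u'$ belong to the classes of $\ell$ and $\ell'$, then
\[
-\sigma\log\max_i|u_iu_i'|=\rho_\lambda(\ell,\ell')+o(1).
\]
\end{enumerate}
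\end{corollary}

\begin{proof}
By Lemma~\ref{lem:max}, taking $\Omega$ large makes all entries outside $\Omega$ smaller than $e^{-C'/\sigma}$, for any prescribed $C'$. Near $\ell$, G2 gives $\kappa_\lambda\ge c\sqrt{d(\cdot,\ell)}$, so $\rho_\lambda(x,\ell)\ge c\min\{d(x,\ell),1\}^{3/2}$. The first claim now follows from Theorem~\ref{thm:main}(1). The description of the classes follows from it, together with G1, G2 and Theorem~\ref{thm:main}(2). Finally, $\rho_\lambda(x,\ell)+\rho_\lambda(x,\ell')\ge\rho_\lambda(\ell,\ell')$, with equality for $x\in\ell$. With \eqref{eq:cont}, this gives the last formula.
\end{proof}

\begin{remark}\label{rem:pop}
The population version of Theorem~\ref{thm:main} is false. Take $a=0$ and $p=g$, and consider the operator $F\mapsto\int\sigma^{-d}g((\cdot-y)/\sigma)F(y)p(y)\,dy$. Its eigenfunctions are the well known Hermite functions \citep[see][]{shi}. Let $\gamma>0$ solve $\sigma^2\gamma(\gamma+1)=1$, so that $\gamma\sim1/\sigma$. Gaussian integration shows that for each $k$ there is an eigenfunction $h_k(x^{(1)})e^{-\gamma\|x\|^2}$, where $h_k$ is a polynomial of degree $k$ in the first coordinate. Its eigenvalue is $p(0)(1+\sigma^2(\gamma+1))^{-k-d/2}$. These eigenvalues come within $O(\sigma)$ of every level, and the level sets are balls. Yet the normalised eigenfunctions are exponentially small in $1/\sigma$ at every point off the first axis.
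\end{remark}

\section{Discussion}\label{sec:disc}

We have shown that the similarity graph of the full sample encodes the level set components at all regular levels, and that it does so one eigenvector at a time. The Euclidean margin created by truncation is replaced by the distance $\rho_\lambda$. The interaction between two clusters is of order $\exp(-\rho_\lambda/\sigma)$. This is much larger than the direct similarity $\exp(-c/\sigma^2)$ between them, because it is carried by chains of low density points.

The result describes the eigenvectors, and is not a competitive estimator. The exponent $\theta$ has not been optimised, and resolving the entries requires of order $1/\sigma$ digits. The proof uses the analyticity of the Gaussian kernel, and the condition $\beta<2/(3d)$ comes from the interpolation step in Lemma~\ref{lem:prod}. Regularisation is used in the last line of that lemma, so the unregularised Laplacians are not covered. We do not know whether the lower bound $\exp(-\sigma^{\theta-1})$ inside a component can be improved to a power of $n$.

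\end{document}
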